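# The Distance Between the Retrained Model and the Fold Average, Outside the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In least squares with a convex penalty and bounded cross-validation error, the average of the $K$ fold models is within $O(K^{-1/2})$ of the retrained model in the empirical norm. We ask how far apart they are at new points. Suppose the data are i.i.d., the conditional density of the response is bounded below on $[-2,2]$, and the fitted models take values in $[-1,1]$. Suppose also that an observable estimate of the density of the training residuals at zero is bounded. Then the population $L^1$ distance is $O((1/K+\log n/n)^{1/3})$ with high probability, and the exponent of $K$ is optimal under these assumptions. Under the same assumptions, the training criterion grows cubically in the median out-of-sample distance from its minimizer. This holds uniformly over the function class, up to a remainder $O(\log n/n)$, and the exponent 3 is also optimal. We need no entropy bound, no smoothness or strong convexity of the penalty, and no condition on the covariate distribution.

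## 1 Retraining Versus Averaging

Suppose $D$ consists of $n$ i.i.d. pairs $(x_i,y_i)$ with law $\nu$ and covariate law $\mu$. Split it in advance into $K\ge2$ folds $D_k$ of equal size, and put $D_{-k}=D\setminus D_k$. Write $\|\cdot\|_D$, $\|\cdot\|_k$ and $\|\cdot\|_{-k}$ for root mean squares over these sets.

Let $\mathcal G$ be a convex set of functions and $P:\mathcal G\to\mathbb R$ a convex penalty. The retrained model, the fold models and their average are

$$\hat g_\lambda\in\arg\min_{g\in\mathcal G}\tfrac12\|y-g\|_D^2+\lambda P(g),$$

$$\hat g_{\lambda,k}\in\arg\min_{g\in\mathcal G}\tfrac12\|y-g\|_{-k}^2+\lambda P(g),\qquad \hat\xi_\lambda=\frac1K\sum_{k=1}^K\hat g_{\lambda,k}.$$

We assume that minimizers exist for every finite dataset and every $\lambda>0$. Ties may be broken in any way. Let $\Lambda=[\lambda_{min},\lambda_{max}]$ with $\log(\lambda_{max}/\lambda_{min})\le n$.

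Let $\delta_\lambda(g)$ be the full-data criterion at $g$ minus its minimum. Let $\Gamma_\lambda$ be the CV error minus the mean training error of the fold models:

$$CV_\lambda=\frac1K\sum_k\|y-\hat g_{\lambda,k}\|_k^2,\qquad \Gamma_\lambda=CV_\lambda-\frac1K\sum_k\|y-\hat g_{\lambda,k}\|_{-k}^2 .$$

The note [1] approaches $\hat g_\lambda$ through $\hat\xi_\lambda$, using two convexity lemmas. In our notation (Lemmas 0 and 1 below) that argument gives

$$\tfrac12\|g-\hat g_\lambda\|_D^2\le\delta_\lambda(g),\qquad \delta_\lambda(\hat\xi_\lambda)\le\frac{\Gamma_\lambda}{2K}.\tag{1}$$

So the two models are close at the training points. **Does anything like (1) hold at new points?**

Some condition is needed, since an interpolating fit may be arbitrary off the sample. We show that it is enough for the training residuals not to accumulate at zero. Define

$$\rho_\lambda(s)=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{s^2}{(y_i-\hat g_\lambda(x_i))^2}\Big\},\qquad L_\lambda=\max\Big\{1,\sup_{s\ge n^{-1/3}}\frac{\rho_\lambda(s)}s\Big\}.$$

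Both are computable from the data, and $\rho_\lambda(s)/4s$ is a kernel estimate of the residual density at zero. For example, suppose $y$ has conditional density at most $\bar f$ and each map $y_i\mapsto\hat g_\lambda(x_i)$ has slope at most $1-c$. Then each residual has density at most $\bar f/c$, so $E\rho_\lambda(s)\le4s\bar f/c$.

Our only distributional assumption is the following. The constant 2 just fixes the units.

**(A)** Given $x$, the response has a density that is at least $f>0$ on $[-2,2]$.

Fix $t\ge1$ and put

$$\tau_\lambda=\frac{\|y-\hat g_\lambda\|_D^2+t+\log n}{n}.$$

**Theorem 1.** Assume (A). With probability at least $1-e^{-t}$, for all $\lambda\in\Lambda$, all $g\in\mathcal G$ and all $h\in(0,1]$,

$$\frac{f^4}{L_\lambda^3}\;h^3\,\Big(\mu\big\{|\hat g_\lambda|\le1,\ |g-\hat g_\lambda|\ge h\big\}\Big)^4\ \lesssim\ \delta_\lambda(g)+\tau_\lambda .$$

This is the first inequality of (1), moved off the sample, with a cube in place of the square. Since $g$ may depend on the data in any way, it covers $\hat\xi_\lambda$, the output of an inexact solver, and the fit at a nearby $\lambda$.

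For the fold models we get the cube-root rate in $L^1(\mu)$ as well.

**Theorem 2.** Assume (A). With probability at least $1-e^{-t}$, for all $\lambda\in\Lambda$ at which $\hat g_\lambda$ and the fold models are bounded by 1 $\mu$-almost everywhere,

$$\|\hat\xi_\lambda-\hat g_\lambda\|_{L^1}\le\frac1K\sum_k\|\hat g_{\lambda,k}-\hat g_\lambda\|_{L^1}\ \lesssim\ U_\lambda:=\frac{L_\lambda}{f}\Big(\frac{\Gamma_\lambda}K+\tau_\lambda\Big)^{1/3}.$$

Let $g^*(x)=E[y\mid x]$. Because the bound is uniform in $\lambda$, it lets us compare the retrained CV model with the best full-sample model.

**Corollary.** Assume (A). Suppose $g^*$ and all $g\in\mathcal G$ are bounded by 1, and $y-g^*(x)$ is $\sigma$-sub-Gaussian given $x$. Let $\hat\lambda$ minimize $CV_\lambda$ over a fixed finite set $\Lambda'\subset\Lambda$. With probability at least $1-2e^{-t}$, for all $\lambda\in\Lambda'$,

$$\|\hat g_{\hat\lambda}-g^*\|_{L^2}^2-\|\hat g_\lambda-g^*\|_{L^2}^2\ \lesssim\ U_{\hat\lambda}+U_\lambda+(1+\sigma)\sqrt{\frac{K(t+\log(K|\Lambda'|))}{n}}.$$

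The loss from square root to cube root is unavoidable.

**Theorem 3.** Let $K\ge2$ divide $n$, with $K^2\log n=o(n)$. There is a fixed law $\nu$, with bounded response and $f=1/8$, and there are $\mathcal G$ and $P$ depending on $(n,K)$, such that the following holds at $\lambda=1$ with probability tending to one. The fitted models are unique and bounded by 1 almost everywhere, $L_\lambda\le5$, $CV_\lambda\le256$, and

$$\|\hat\xi_\lambda-\hat g_\lambda\|_D\asymp K^{-1/2},\qquad |\hat\xi_\lambda-\hat g_\lambda|=\tfrac12K^{-1/3}\quad\mu\text{-a.e.}$$

The mean squared prediction errors of $\hat\xi_\lambda$ and $\hat g_\lambda$ differ by $\frac{29}4K^{-1/3}$, and $P$ can be chosen to make either one the better model.

So the exponent of $K$ in Theorem 2 is optimal. Taking $g=\hat\xi_\lambda$ and $n=K^3$ shows that the exponent 3 in Theorem 1 is optimal, and Step 4 shows that it remains so for Gaussian noise. We do not know whether $K^{-1/3}$ is optimal for Gaussian noise, or whether the fourth power in Theorem 1 is needed.

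**Earlier work**

Lecué and Mitchell [2] need additional regularity to treat the retrained model, and Feng and Simon [3] study $\hat\xi_\lambda$ instead for that reason. Chetverikov, Liao and Chernozhukov [4] compare the two models for the Lasso. They pass from the sample to the population using sparsity and conditions on the design.

Stability arguments [5, 6] obtain out-of-sample closeness from strong convexity. Near-minimizers are known to be close in the population norm for Donsker classes [7], and for convex classes up to entropy and isometry remainders [8, Theorem 5].

When the empirical and population norms are equivalent, (1) already gives quadratic growth, which is stronger than Theorem 1. To our knowledge, Theorem 1 is the first population growth bound that needs neither such an equivalence, nor a complexity bound, nor curvature of the penalty. In particular we do not use the extra ridge penalty of [1].

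**Notation**

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The norms $L^1$ and $L^2$ refer to $\mu$. For an index set $S$, put $|g|_S^2=\sum_{i\in S}g(x_i)^2$, without normalization. Events that quantify over $\mathcal G$ are assumed measurable.

## 2 Proof

We bound the probability that a new response falls between two near-minimizers $u$ and $v$. There are two ingredients.

First, enlarge the sample by $d$ new points. If the region between $u$ and $v$ is likely, then on average many $d$-subsets of the enlarged sample lie between two near-minimizers for the remaining points.

Second, convexity allows only few such subsets. Split a subset according to the signs of its residuals in the fit to the enlarged sample. Either part nearly determines the other.

To state the resulting bound, fix convex functions $Q_1,Q_2$ on $\mathcal G$ and numbers $s,\gamma\in(0,b]$. For a finite set $S$ of observations and $j=1,2$, let

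$$F^j_S(g)=\tfrac12|y-g|_S^2+Q_j(g),\qquad V_S^j=\min_{\mathcal G}F_S^j,\qquad \Delta_S^j(g)=F_S^j(g)-V_S^j,$$

where the minima are assumed attained. With $\omega(r)=\min(1,s^2/r^2)$, put

$$N_S(u,v)=\sum_{i\in S}\omega(y_i-u(x_i))+\frac{|u-v|_S^2}{s^2}+\frac{b^2}{s^3\gamma}\Big(\Delta^1_S(u)+\Delta^2_S(v)\Big).$$

Let $\mathcal B(u,v)$ be the set of $(x,y)$ such that $y$ is between $u(x)$ and $v(x)$, at distance at least $\gamma$ from both, and at distance at most $b$ from $u(x)$. Lemma 4 says that for an i.i.d. sample $S$, with probability at least $1-e^{-t}$,

$$|S|\,\nu(\mathcal B(u,v))\lesssim N_S(u,v)+\frac{tb^2}{s^2}\qquad\text{for all }u,v\in\mathcal G.\tag{2}$$

**Step 1: Discretization**

Let $\Lambda_0=\{\lambda_{min}e^{j/n^2}:j\ge0\}\cap\Lambda$, which has at most $n^3+1$ points. Given $\lambda\in\Lambda$, let $\lambda_0$ be the largest grid point not exceeding it. Then $1-\lambda_0/\lambda\le n^{-2}$.

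Let $\mathcal S$ be the set of powers of 2 in $[n^{-1/3}/2,1]$. For all $\lambda_0\in\Lambda_0$, all $s\le h$ in $\mathcal S$ and all $k$, apply (2) in two ways.

(i) Take $S=D$, $Q_1=Q_2=n\lambda_0P$, $b=h$ and $\gamma=h/3$.

(ii) Condition on $D_k$. Take $S=D_{-k}$, $b=2$, $\gamma=s$ and
$$Q_1(g)=n\lambda_0P(g)+\tfrac12|y-g|_{D_k}^2,\qquad Q_2(g)=|D_{-k}|\,\lambda_0P(g).$$

There are at most $n^C$ applications. If we replace $t$ by $t+C\log n$ in (2), they all hold together with probability at least $1-e^{-t}$. Steps 2 and 3 work on this event.

**Step 2: Proof of Theorem 1**

Let $\mu_h$ be the measure appearing in the theorem. We claim that for $n^{-1/3}\le s\le h\le1$,

$$fh\mu_h\le C_1\Big[\rho_\lambda(s)+\frac h{s^3}\big(\delta_\lambda(g)+\tau_\lambda\big)\Big],\tag{3}$$

where $C_1\ge1$ is absolute. Since $\rho_\lambda(s)$ increases in $s$ and $\mu_h$ decreases in $h$, we may round $s$ and $h$ down to $\mathcal S$ at the cost of a constant.

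Use (i) with $u=\hat g_\lambda$ and $v=g$. For each $x$ counted by $\mu_h$, the set $\mathcal B(u,v)$ contains an interval of responses of length $h/3$ inside $[-2,2]$. Hence $\nu(\mathcal B(u,v))\ge fh\mu_h/3$.

Lemma 0 gives $\|u-v\|_D^2\le2\delta_\lambda(g)$. Lemma 2 then gives

$$\delta_{\lambda_0}(u)+\delta_{\lambda_0}(v)\le\delta_\lambda(g)+\frac{\|y-u\|_D^2+\|y-v\|_D^2}{2n^2}\lesssim\delta_\lambda(g)+\tau_\lambda .$$

Divide (2) by $n$. Both $1/s^2$ and $h^2/s^2$ are at most $h/s^3$, so (3) follows.

Now choose $s=fh\mu_h/(2C_1L_\lambda)$. This is at most $h$, because $f\le1/4$. If $s\ge n^{-1/3}$, then $C_1\rho_\lambda(s)\le fh\mu_h/2$, and (3) gives

$$\delta_\lambda(g)+\tau_\lambda\ge\frac{f\mu_hs^3}{2C_1}=\frac{f^4h^3\mu_h^4}{(2C_1)^4L_\lambda^3}.$$

If $s<n^{-1/3}$, the same bound holds because $\tau_\lambda\ge1/n>s^3$. ∎

**Step 3: Proof of Theorem 2 and the Corollary**

The first inequality of Theorem 2 is the triangle inequality. For the second, use (ii) with $u=\hat g_\lambda$ and $v=\hat g_{\lambda,k}$. Both functions are bounded by 1, so

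$$\nu(\mathcal B(u,v))\ge f\big(\|u-v\|_{L^1}-2s\big).$$

By Lemma 2,

$$\Delta_S^1(u)+\Delta_S^2(v)\le\frac{\|y-u\|_D^2+\|y-v\|_{-k}^2}{2n}.$$

Also $\|y-v\|_{-k}^2\le4\|y-u\|_D^2+2\|u-v\|_{-k}^2$. Since $|S|\ge n/2$ and $ns^2\ge1/4$, inequality (2) becomes

$$f\|u-v\|_{L^1}\lesssim s+\frac1{|D_{-k}|}\sum_{i\in D_{-k}}\omega(y_i-u(x_i))+\frac{\|u-v\|_{-k}^2+\tau_\lambda}{s^2}.$$

Average over $k$ and apply Lemma 1. Rounding as before, we get for every $s\in[n^{-1/3},1]$

$$\frac fK\sum_k\|\hat g_{\lambda,k}-\hat g_\lambda\|_{L^1}\lesssim s+\rho_\lambda(s)+\frac{\Gamma_\lambda/K+\tau_\lambda}{s^2}.$$

Take $s=(\Gamma_\lambda/K+\tau_\lambda)^{1/3}$, which is at least $n^{-1/3}$. If $s\le1$, the right side is at most $3L_\lambda s$. If $s>1$, the theorem is trivial because all the distances are at most 2. ∎

For the Corollary, note that functions $g,g'$ bounded by 1 satisfy

$$\big|\|g-g^*\|_{L^2}^2-\|g'-g^*\|_{L^2}^2\big|\le4\|g-g'\|_{L^1}.$$

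So $\|\hat g_\lambda-g^*\|_{L^2}^2$ is within $CU_\lambda$ of $R_\lambda=\frac1K\sum_k\|\hat g_{\lambda,k}-g^*\|_{L^2}^2$.

Given $D_{-k}$, the variables $(y_i-\hat g_{\lambda,k}(x_i))^2-(y_i-g^*(x_i))^2$ for $i\in D_k$ are i.i.d. They have mean $\|\hat g_{\lambda,k}-g^*\|_{L^2}^2$ and sub-Gaussian constant $\lesssim1+\sigma$. By a union bound over $k$ and $\Lambda'$, with probability at least $1-e^{-t}$,

$$\max_{\lambda\in\Lambda'}\big|CV_\lambda-\|y-g^*\|_D^2-R_\lambda\big|\lesssim(1+\sigma)\sqrt{\frac{K(t+\log(K|\Lambda'|))}n}.$$

The Corollary now follows from $CV_{\hat\lambda}\le CV_\lambda$. ∎

**Step 4: Proof of Theorem 3**

Let $x$ be uniform on $[0,1]$. Independently, let $y$ be uniform on $[-2,2]$ or on $[14,15]$, each with probability $1/2$. Then $f=1/8$ and $g^*=29/4$.

Put $h=K^{-1/3}/4$, so that $9h<2$. Let $\mathcal G$ consist of the functions that equal a constant $\theta=\theta(g)\in[-h,h]$ outside a finite set. Define

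$$\psi(a,\theta)=\max\big\{\tfrac12(a-\theta)^2,\ a^2-h^2\big\}+(a-3+\theta/h)_+,$$

$$P(g)=\frac1n\sum_{x}\psi(g(x),\theta)-\Big(\frac12-\frac1{4K}\Big)\frac\theta h .$$

The function $\psi$ is nonnegative, jointly convex, and zero exactly when $a=\theta$. So $P$ is finite and convex. For $|a|>3h$, the maximum equals $a^2-h^2$.

Let $S$ be $D$ or some $D_{-k}$, and put $q=|S|/n\in[1/2,1]$. The covariates are almost surely distinct. For given $\theta$, the best $g$ equals $\theta$ off $S$. At $x_i$ with $i\in S$, it equals the unique minimizer $a$ in

$$M(y_i,\theta)=\min_a\ \tfrac12(y_i-a)^2+q\,\psi(a,\theta).$$

There are three cases.

- If $y\in[14,15]$, then $a=(y-q)/(1+2q)>4$. So $M(y,\theta)$ is $q\theta/h$ plus a term free of $\theta$.
- If $9h<|y|\le2$, then $a=y/(1+2q)$ and $3h<|a|\le1$. So $M(y,\theta)$ is free of $\theta$.
- If $|y|\le9h$, then $a$ is between $y$ and $\theta$, so $|a|\le9h$. For such $a$, the function $\psi(a,\cdot)$ is constant when $|a|>3h$ and $4h$-Lipschitz otherwise. So $M(y,\cdot)$ is $4h$-Lipschitz.

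Let $Z_S$ count the points of $S$ in the first case. The third case has probability $9h/4$. By Hoeffding's inequality, with probability tending to one, all $K+1$ sets $S$ satisfy $|Z_S/n-q/2|\le1/(16K)$ and have at most a fraction $5h/2$ of their points in the third case.

The criterion, as a function of $\theta$, is then a $10h^2$-Lipschitz function plus

$$\Big(\frac{Z_S}n-\frac12+\frac1{4K}\Big)\frac\theta h .$$

This slope is at least $3/(16Kh)=12h^2$ for $S=D$, and at most $-12h^2$ for $S=D_{-k}$. Therefore the retrained model has $\theta=-h$ and every fold model has $\theta=h$.

It follows that $\hat\xi_\lambda-\hat g_\lambda=2h$ almost everywhere, and that $CV_\lambda\le16^2$. The prediction errors differ by $(g^*+h)^2-(g^*-h)^2=29h$. Replacing $\theta/h$ by $-\theta/h$ in $\psi$ and $P$ exchanges the two values of $\theta$, and the rest of the argument is symmetric.

Next consider the training points with $|y_i|\le h/2$. With probability tending to one, they make up a fraction at least $h/9$ of $D$. At such a point $\hat g_\lambda(x_i)=(y_i-h)/2\le-h/4$. Each fold model equals $h$ or $(y_i+qh)/(1+q)$ there, and both are nonnegative. So $\|\hat\xi_\lambda-\hat g_\lambda\|_D^2\ge h^3/144\gtrsim1/K$, and (1) gives the matching upper bound.

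It remains to bound $L_\lambda$. The function $\psi(\cdot,\theta)$ is 1-strongly convex with minimum at $\theta$. For the retrained model this gives $|y_i-a|\ge|a-\theta|$, and hence $|y_i-a|\ge|y_i-\theta|/2$. So $\rho_\lambda(s)$ is at most the sample mean of $\min\{1,4s^2/(y-\theta)^2\}$.

This function of $y$ has integral $8s$, so its expectation is at most $4s$. It is also an average of indicators of intervals. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, its sample mean is at most $4s+n^{-1/3}$ for all $s$ and $\theta$. Thus $L_\lambda\le5$. ∎

For Gaussian noise, take $y\sim N(0,1)$ and $h=n^{-1/4}$, and delete the two terms containing $\theta/h$. The second case now covers all $|y|>9h$, so the criterion is $O(h^2)$-Lipschitz in $\theta$. One endpoint of $[-h,h]$ is at distance at least $h$ from the fitted $\theta$, and the best $g$ at that endpoint has $\delta_\lambda(g)=O(h^3)$. We still have $L_\lambda\le5$, and $\tau_\lambda=o(h^3)$ for fixed $t$. So the exponent 3 is optimal here too.

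### 2.1 Lemmas

#### 2.1.1 Lemma 0

Let $Q$ be convex, and let $\bar g$ minimize $F(g)=\frac12|y-g|_S^2+Q(g)$ over $\mathcal G$. Then every $g\in\mathcal G$ satisfies

$$F(g)\ge F(\bar g)+\tfrac12|g-\bar g|_S^2 .$$

(This is the standard two-point inequality. See Lemma 2 of [1], and [4].)

**Proof**

For $\eta\in(0,1)$,

$$F(\bar g)\le F\big((1-\eta)\bar g+\eta g\big)\le(1-\eta)F(\bar g)+\eta F(g)-\tfrac12\eta(1-\eta)|g-\bar g|_S^2 .$$

Rearrange, divide by $\eta$, and let $\eta\to0$. ∎

#### 2.1.2 Lemma 1

We have

$$\delta_\lambda(\hat\xi_\lambda)\le\frac{\Gamma_\lambda}{2K},\qquad \frac1K\sum_k\|\hat g_{\lambda,k}-\hat g_\lambda\|_{-k}^2\le\frac{\Gamma_\lambda}K .$$

(This rearranges the argument of Lemma 1 in [1], which follows [4].)

**Proof**

Let $F$ and $F_{-k}$ be the normalized criteria from Section 1. Then $F=\frac1K\sum_kF_{-k}$, and

$$F(g)-F_{-k}(g)=\frac1{2K}\big(\|y-g\|_k^2-\|y-g\|_{-k}^2\big).$$

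Therefore

$$\frac1K\sum_k\big[F(\hat g_{\lambda,k})-F(\hat g_\lambda)\big]+\frac1K\sum_k\big[F_{-k}(\hat g_\lambda)-F_{-k}(\hat g_{\lambda,k})\big]=\frac{\Gamma_\lambda}{2K}.$$

Both averages are nonnegative. Apply convexity of $F$ to the first and Lemma 0 to the second. ∎

#### 2.1.3 Lemma 2

For $0<\lambda_0\le\lambda$ and $g\in\mathcal G$,

$$\delta_{\lambda_0}(g)\le\delta_\lambda(g)+\tfrac12(1-\lambda_0/\lambda)\|y-g\|_D^2 .$$

The same holds for the criterion on $D_{-k}$.

**Proof**

Put $q=\lambda_0/\lambda$. The criterion at $\lambda_0$ equals $q$ times the criterion at $\lambda$, plus $\frac12(1-q)\|y-g\|_D^2$. The last term is nonnegative, so the minimum at $\lambda_0$ is at least $q$ times the minimum at $\lambda$. Subtract. ∎

#### 2.1.4 Lemma 3

Let $T$ be any finite set of observations and $d\ge1$ an integer. Call a $d$-subset $A\subset T$ *admissible* if there are $u_A,v_A\in\mathcal G$ with $N_{T\setminus A}(u_A,v_A)\le db^2/s^2$ and

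$$\gamma\le y_i-u_A(x_i)\le b,\qquad v_A(x_i)-y_i\ge\gamma\qquad\text{for all }i\in A.$$

Then there are at most $(C_0b^2/s^2)^d$ admissible sets, where $C_0=160e^5$.

(The random set in the proof is borrowed from the probabilistic proof of Tuza's inequality for set pairs [9].)

**Proof**

Assume that an admissible set exists, and put $H=db^2$. For each admissible $A$, fix $u_A$ and $v_A$, and write $S=T\setminus A$. Admissibility gives

$$\sum_{i\in S}\omega(y_i-u_A(x_i))\le\frac H{s^2},\qquad |u_A-v_A|_S^2\le H,\qquad \Delta_S^1(u_A),\ \Delta_S^2(v_A)\le ds\gamma\le H.\tag{4}$$

*A common reference.* Let $\bar u$ minimize $F_T^1$, and put $r_i=y_i-\bar u(x_i)$. These residuals do not depend on $A$. Losses are nonnegative, so $V_S^1\le V_T^1$. Hence

$$F_T^1(u_A)\le V_S^1+H+\tfrac12db^2\le V_T^1+\tfrac32H,$$

and Lemma 0 gives $|u_A-\bar u|_T^2\le3H$.

Let $\bar u_A$ and $\bar v_A$ minimize $F_S^1$ and $F_S^2$. By Lemma 0, both $|\bar u_A-u_A|_S^2$ and $|\bar v_A-v_A|_S^2$ are at most $2H$. The triangle inequality now gives

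$$|\bar u_A-\bar u|_S^2\le25H,\qquad |\bar v_A-\bar u|_S^2\le25H,\qquad \sum_{i\in A}r_i^2\le9H.\tag{5}$$

For any reals $r,r'$ we have $\omega(r)\le4\omega(r')+(r-r')^2/s^2$. Indeed, either $|r'|\le2\max(|r|,s)$ or $|r-r'|\ge s$. Applying this on $S$ with $r'=y_i-u_A(x_i)$, we get

$$\sum_{i\in T}\omega(r_i)\le d+\frac{4H}{s^2}+\frac{3H}{s^2}\le\frac{8H}{s^2}.$$

*Weights.* Put

$$\kappa=\frac{s^2}{160b^2},\qquad \eta=\frac{\kappa H}{s^2}=\frac d{160},\qquad \alpha_i=\kappa\,\omega(r_i),\qquad \beta_i=\frac{\kappa r_i^2}{s^2}.$$

Then $\sum_{i\in T}\alpha_i\le8\eta$. Let $T_+=\{i:r_i>s\}$ and $T_-=\{i:r_i<-s\}$. We have $\alpha_i\beta_i=\kappa^2$ on $T_+\cup T_-$, and $\alpha_i=\kappa$ elsewhere.

*Counting the positive part.* Fix $A^\circ\subset T\setminus T_+$, and let $\mathcal A$ be the family of admissible sets with $A\setminus T_+=A^\circ$. We claim that

$$\sum_{A\in\mathcal A}\ \prod_{i\in A\cap T_+}\beta_i\le e^{4d+149\eta}.\tag{6}$$

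For $A\in\mathcal A$, let

$$I_A=\{i\in T_+\setminus A:\ y_i-\bar v_A(x_i)<r_i/2\}.$$

On $I_A$ we have $\bar v_A(x_i)-\bar u(x_i)>r_i/2$. So (5) gives $\sum_{i\in I_A}r_i^2\le100H$, and hence $\sum_{i\in A\cup I_A}\beta_i\le109\eta$.

Draw a random set $W\subset T_+$ by including each $i$ independently with probability $\beta_i/(1+\beta_i)$. Call $A$ *compatible* with $W$ if $A\cap T_+\subset W$ and $I_A\cap W=\emptyset$. Since $1/(1+\beta_i)\ge e^{-\beta_i}$,

$$\Pr(A\text{ is compatible with }W)\ge e^{-109\eta}\prod_{i\in A\cap T_+}\beta_i .\tag{7}$$

Suppose $A,A'\in\mathcal A$ are compatible with the same $W$. Put $S'=T\setminus A'$, so that $S\setminus S'=A'\setminus A\subset W$. For $i\in A'\setminus A$, admissibility of $A'$ and compatibility of $A$ give

$$c_i:=v_{A'}(x_i)-y_i\ge\gamma,\qquad y_i-\bar v_A(x_i)\ge r_i/2 .$$

We bound $F_S^2(v_{A'})$ from below by Lemma 0, and from above by (4) for $A'$:

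$$V_S^2+\frac12\sum_{i\in A'\setminus A}\Big(c_i+\frac{r_i}2\Big)^2\ \le\ F_S^2(v_{A'})\ \le\ V_{S'}^2+ds\gamma+\frac12\sum_{i\in A'\setminus A}c_i^2 .$$

The terms $c_i^2$ cancel, and we obtain

$$V_S^2-V_{S'}^2+\frac\gamma2\sum_{i\in A'\setminus A}r_i\le ds\gamma .$$

Exchange $A$ and $A'$ and add the two inequalities. This gives $\sum_{i\in A\triangle A'}r_i\le4ds$.

If we fix one compatible $A$, every other compatible $A'$ is determined by $J=A\triangle A'\subset W$. So the number of compatible sets is at most

$$\#\Big\{J\subset W:\sum_{i\in J}r_i\le4ds\Big\}\le e^{4d}\prod_{i\in W}\big(1+e^{-r_i/s}\big).$$

Since $z^4e^{-z}\le5$ for $z\ge0$, we have $\beta_ie^{-r_i/s}\le5\alpha_i$ on $T_+$. The expected number of compatible sets is therefore at most $e^{4d+40\eta}$. Summing (7) over $\mathcal A$ proves (6).

*Counting the negative part.* The same argument proves (6) with $T_-$ in place of $T_+$. Replace $F^2,v_A,\bar v_A$ by $F^1,u_A,\bar u_A$, and use

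$$I_A=\{i\in T_-\setminus A:\ \bar u_A(x_i)-y_i<|r_i|/2\},\qquad c_i=y_i-u_{A'}(x_i)\ge\gamma .$$

*Combining the two counts.* For admissible $A$, put

$$\Pi_\pm(A)=\prod_{i\in A\cap T_\pm}\beta_i\prod_{i\in A\setminus T_\pm}\alpha_i .$$

Multiply (6) by $\prod_{i\in A^\circ}\alpha_i$ and sum over $A^\circ$. For either sign,

$$\sum_{A\text{ admissible}}\Pi_\pm(A)\le e^{4d+149\eta}\prod_{i\in T}(1+\alpha_i)\le e^{4d+157\eta}\le e^{5d}.$$

By the choice of weights, $\Pi_+(A)\Pi_-(A)=\kappa^{2d}$ for every admissible $A$. Cauchy–Schwarz now gives

$$\kappa^d\cdot\#\{\text{admissible sets}\}=\sum_A\sqrt{\Pi_+(A)\Pi_-(A)}\le e^{5d}.\qquad∎$$

#### 2.1.5 Lemma 4

Let $S$ be an i.i.d. sample of size $m$ from $\nu$. Let $Q_1,Q_2,s,\gamma,b$ be nonrandom, and let $t\ge1$. Then (2) holds with probability at least $1-e^{-t}$.

(Bounding a probability by counting subsets of an enlarged sample is familiar from scenario optimization [10].)

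**Proof**

Let $\mathcal B^+(u,v)$ be the part of $\mathcal B(u,v)$ where $u(x)<y<v(x)$. For an integer $d\ge1$, put

$$p_d=\frac{e^2C_0\,d\,b^2}{m\,s^2}.$$

Let $E_d$ be the event that some $u,v\in\mathcal G$ satisfy $N_S(u,v)\le db^2/s^2$ and $\nu(\mathcal B^+(u,v))\ge p_d$.

Draw an i.i.d. sample $T$ of size $m+d$, and fix a $d$-subset $A$ of its indices. If $E_d$ holds for $T\setminus A$, then $A$ is admissible with conditional probability at least $p_d^d$. Summing over $A$ and using Lemma 3,

$$\binom{m+d}{d}\Pr(E_d)\,p_d^d\le\Big(\frac{C_0b^2}{s^2}\Big)^d .$$

Since $\binom{m+d}d\ge(m/d)^d$, we get $\Pr(E_d)\le e^{-2d}$.

Suppose no $E_d$ with $d\ge t$ occurs. Given $u$ and $v$, take $d=\lceil t+N_S(u,v)s^2/b^2\rceil$. Then

$$m\,\nu(\mathcal B^+(u,v))<mp_d\le2e^2C_0\Big(N_S(u,v)+\frac{tb^2}{s^2}\Big).$$

Changing the signs of the responses and of all functions leaves $N_S$ unchanged, and gives the same bound for the rest of $\mathcal B(u,v)$. The total failure probability is at most $2\sum_{d\ge t}e^{-2d}\le e^{-t}$. ∎

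## References

[1] *K-Fold Cross-Validation.* Unpublished note.

[2] G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* 6, 2012.

[3] J. Feng and N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

[4] D. Chetverikov, Z. Liao and V. Chernozhukov. On cross-validated Lasso. arXiv:1605.02214.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.

[6] K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770.

[7] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* 7, 2006.

[8] G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, version of May 2023.

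[9] Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs Combin.* 3, 1987.

[10] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.
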